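# Ordinal Spherical Unfolding from Majority Votes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Uniqueness theorems for ordinal unfolding start from the rankings of the individuals. We study the spherical model when no individual is observed, and the data only say, for each pair of objects, which one is preferred by the majority of an unknown population. Populations are assumed regular: they have a smooth density, and their vote margin has no critical zero. On the two-dimensional sphere, we prove that majority outcomes determine a continuum of objects, among continuous injective configurations and up to an orthogonal transformation, if and only if they contain a Condorcet cycle. On spheres of every dimension at least two, we prove the same uniqueness on any given cap, however small, under an explicit condition met by an open and dense set of populations. We deduce large-sample recovery when the true and fitted objects spread over the whole sphere and the fitted populations stay in a compact class.

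## 1 Introduction

Unfolding represents individuals and objects as points in one space, so that each individual prefers the objects closer to them [9]. Its basic theoretical question is whether ordinal preferences determine the points. Following the work on ordinal multidimensional scaling in [2, 17, 24], this was answered in Euclidean space by Arias-Castro, Berenfeld and Kane [3]. Coda and Arias-Castro [8] treated the sphere, with objects that fill the whole sphere. Both papers use the complete ranking of every individual in an open set.

Preference data often come only in aggregate form, as the outcomes of head-to-head polls. We consider the extreme case, where the individuals, their distribution and even the vote counts are unknown, and only the winner of each contest is recorded. The data are then a single tournament, and the model has an unknown function as a nuisance parameter. We ask: *Do the outcomes of pairwise majority votes determine the positions of the objects, up to an orthogonal transformation, in the large-sample limit?*

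If the majority relation is transitive, it is no more informative than one ranking, and the answer is negative. We show that intransitivity, usually regarded as a defect of majority rule, reveals the geometry. For regular populations (Section 1.3) on $\mathbb S^{p-1}$, the results are as follows.

- When $p=3$, every continuous injective reconfiguration of the sphere that preserves majorities is orthogonal if and only if there is a Condorcet cycle (Theorem 2.5). The reconfiguration may come with a different regular population.
- When $p\ge3$, the same uniqueness holds on any prescribed cap for an open and dense set of populations (Theorems 2.4 and 2.6).
- In these cases of uniqueness, finite configurations that reverse only $o(n^2)$ outcomes converge to the truth on average. Here true and fitted objects must spread over the sphere, and fitted populations must lie in a compact class (Theorem 2.7).

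We do not know whether one Condorcet cycle suffices when $p\ge4$. Our data are much coarser than those of [3, 8], but our theorems do not contain theirs, since we make regularity assumptions and recover only the objects.

The proof starts from the fact that, at a tie, the vote margin is equally sensitive to moving either object. Applied to a competing configuration, this gives a linear equation for its inverse metric. We show that solutions are polynomial. A nontrivial solution is then excluded by a rank condition when $p\ge4$, and through the theory of integrable billiards when $p=3$.

### 1.1 Related work

Aggregate paired comparisons have been modeled parametrically, for example by the wandering vector model [11]. Consistency for unfolding from individual binary responses is proved in [7]. In [12] the population is nonparametric, but the positions are known and the choice probabilities are observed. We know of no earlier uniqueness theorem for positions from majority outcomes alone.

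In spatial voting theory, the positions are given and the majority relation is studied. Transitivity amounts to having a median in all directions [10], and otherwise cycles connect all alternatives [20]. Lemmas 1.1 and 1.3 are spherical relatives of these facts. Describing ties by reflections is also classical [21].

Our statements resemble the theorems of Alexandrov [1] and Zeeman [25] on maps of affine space preserving a cone. Recovering a metric from the norms of gradients is familiar in inverse problems for distance differences [15, 18], and gaining regularity by averaging is standard for functional equations [16]. When $p=3$ we use a theorem of Glutsyuk [14], which extends the solution of the polynomial Birkhoff conjecture [4, 6, 13].

### 1.2 Outline of the paper

Section 2 follows the progression used in [3, 8]: the discrete problem, its continuum version, and the discrete asymptotic version. Section 3 solves the linear equation on which the continuum result rests.

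### 1.3 Background and notation

Throughout, $p\ge3$, $d=p-1$, and $\mathbb S$ is the unit sphere of $\mathbb R^p$. Its tangent space at $y$ is $y^\perp$. For a unit vector $v$, let
$$P_v=\mathrm{Id}-vv^\top,\qquad \sigma_v=\mathrm{Id}-2vv^\top .$$
A *cap* is an open geodesic ball. The whole sphere counts as a cap about any of its points.

An individual $x\in\mathbb S$ prefers $y$ to $z$ when $\langle x,y\rangle>\langle x,z\rangle$. A *population* is a probability measure $\mu$ on $\mathbb S$ with a $C^\infty$ density. Its *margin* is
$$M_\mu(v)=\int \operatorname{sign}\langle x,v\rangle\,\mu(dx),\qquad v\in\mathbb R^p .$$
This function is odd, homogeneous of degree zero, and smooth off the origin. We say that $y$ *beats* $z$ if $M_\mu(y-z)>0$. A *Condorcet cycle* consists of three points of $\mathbb S$, each beating the next.

The map from the odd part of the density to $M_\mu|_{\mathbb S}$ is, up to a constant, the hemispherical transform. It is a linear homeomorphism of the space of smooth odd functions [12, 23]. So when the density is positive, any small smooth odd perturbation of the margin comes from a small perturbation of the population.

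We call $\mu$ *regular* if $\nabla M_\mu\neq0$ on $\Sigma=\{v\in\mathbb S:M_\mu(v)=0\}$. Then $\Sigma$ is a compact hypersurface of $\mathbb S$. Its unit normal
$$x(v)=\nabla M_\mu(v)/\|\nabla M_\mu(v)\|$$
is called the *pivot* of $v$. It is the mean direction of the indifferent individuals, and satisfies $x(v)\perp v$ and $x(-v)=x(v)$.

Distinct points $y,z$ are *tied* if $M_\mu(y-z)=0$, that is, if $z=\sigma_vy$ with $v\in\Sigma$. At a tied pair with pivot $x=x(v)$, the differential of $(y,z)\mapsto M_\mu(y-z)$ is a positive multiple of
$$(\dot y,\dot z)\mapsto\langle x,\dot y-\dot z\rangle,\qquad\text{and}\qquad \|P_yx\|=\|P_zx\|\ne0. \tag{1.1}$$
Indeed, $\langle x,y\rangle=\langle x,z\rangle$, and $x\ne\pm y$ because $v\not\perp y$. Hence the set $\mathcal I_\mu(y)$ of points tied with $y$ is a smooth hypersurface, with normal $P_zx$ at $z$.

**Lemma 1.1.** *A regular population has no Condorcet cycle if and only if $\Sigma=\mathbb S\cap e^\perp$ for some $e\ne0$.*

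*Proof.* If $\Sigma=\mathbb S\cap e^\perp$, the majority orders the objects by $\pm\langle e,\cdot\rangle$.

Conversely, suppose there is no cycle, and let $C=\{M_\mu>0\}\subset\mathbb R^p$. No three vectors of $C$ sum to zero. Otherwise they would form a nondegenerate triangle, which could be scaled and translated to have its vertices on $\mathbb S$. So the open set $C+C$ lies in $\{M_\mu\ge0\}$. By regularity, the latter set is the closure of $C$ and has interior $C$. Thus $C$ is an open convex cone omitting the origin. Since $C\cup(-C)$ is dense, $C$ is a half-space. ∎

Call $v\in\Sigma$ *curved* if the differential of $x(\cdot)$ at $v$ is invertible. This differential is, up to sign, the shape operator of $\Sigma$, and maps $T_v\Sigma=\{v,x(v)\}^\perp$ to itself. Let $U$ be the set of curved points. A *patch* is a nonempty relatively open subset of $U$.

**Lemma 1.2.** *Let $W$ be a patch.*

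*(a) Each of $W$ and $x(W)$ spans $\mathbb R^p$.*

*(b) A nonzero symmetric matrix $D$ with $x^\top Dx=0$ on $x(W)$ is invertible, and is unique up to a factor.*

*Proof.* (a) If $e\perp x(W)$, differentiation gives $e\perp T_v\Sigma$. So $e$ is parallel to every $v\in W$, and $e=0$. Similarly, if $e\perp W$, then $e$ is parallel to every $x(v)$, and $e=0$.

(b) Differentiation shows that $Dx(v)$ is a multiple of $v$. By (a), it is nonzero on a smaller patch. The range of $D$ contains that patch, so $D$ is invertible. Given two such matrices, some nontrivial combination annihilates a chosen $x(v)$, and therefore vanishes. ∎

Distinct points $y$ and $\sigma_vy$ with $v\in W$ are called *$W$-partners*, or simply *partners* if $W=U$.

**Lemma 1.3.** *Let $W$ be a patch.*

*(a) For every $y\in\mathbb S$, the map $(v_1,v_2)\mapsto\sigma_{v_2}\sigma_{v_1}y$ is a submersion at some point of $W^2$.*

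*(b) Let $\mathcal B$ be a cap whose center is orthogonal to some $v_0\in W$. Let $\mathcal Y$ be $\mathcal B$, or any dense open subset of $\mathcal B$ containing a $W$-partner of each of its points. Then any two points of $\mathcal Y$ are joined by a finite chain of $W$-partners in $\mathcal Y$.*

*Proof.* (a) By Lemma 1.2(a), choose $v_1\not\perp y$ and put $z=\sigma_{v_1}y$. Then choose $v_2\not\perp z$ with $x(v_2)\notin\operatorname{span}\{z,x(v_1)\}$. Near any $v\not\perp y$, the map $v\mapsto\sigma_vy$ is a diffeomorphism from $\Sigma$ to $\mathcal I_\mu(y)$. The ranges of the two partial differentials are therefore the hyperplanes with normals $\sigma_{v_2}P_zx(v_1)$ and $\sigma_{v_2}P_zx(v_2)$. These are distinct.

(b) Since $\sigma_{v_0}\mathcal B=\mathcal B$, every point of $\mathcal B$ has a $W$-partner in $\mathcal B$.

Suppose $y,\sigma_vy\in\mathcal Y$ with $v\in W$, and apply (a) to a small neighborhood of $v$. Chains from $y$ reach a neighborhood of $\sigma_{v_2}\sigma_{v_1}y$. After two more reflections they reach a neighborhood of $y$. So the classes of points joined by chains are open, and $\mathcal B$ is a single class.

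For $y,z\in\mathcal Y$, take a chain from $y$ to $z$ in $\mathcal B$ and apply the same reflections to a point near $y$. For a dense set of such points, the new chain stays in $\mathcal Y$. It ends near $z$, so $y$ and $z$ are in the same class of $\mathcal Y$. ∎

## 2 Spherical unfolding from majority votes

### 2.1 Discrete setting

Given a tournament on $\{1,\dots,n\}$ and a dimension $p$, the problem is:
$$\text{Find } y_1,\dots,y_n\in\mathbb S\text{ and a population }\mu\text{ such that }M_\mu(y_i-y_j)>0\text{ whenever } i \text{ beats } j.$$

Without some control of the population, finite data say nothing about positions. Take any points whose chords are pairwise nonparallel, and any tournament. There is a smooth odd function with the required signs at the chord directions and with $0$ as a regular value. A small multiple of it is the margin of a regular population. This is a geometric form of McGarvey's theorem [19], and it explains the compactness assumption in Section 2.3.

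### 2.2 Continuum setting

Let $\mathcal Y\subset\mathbb S$ be open and let $\mu,\nu$ be regular. A map $g:\mathcal Y\to\mathbb S$ *preserves majorities* if
$$M_\mu(y-z)>0\ \Rightarrow\ M_\nu(g(y)-g(z))\ge0,\qquad\text{for all } y,z\in\mathcal Y. \tag{2.1}$$
We call $\mu$ *rigid on $\mathcal Y$* if, for every regular $\nu$, every continuous injective $g$ satisfying (2.1) is the restriction of an orthogonal transformation. Some restriction on $g$ is needed. If $\nu$ has tie set $\mathbb S\cap e^\perp$, any map into that set satisfies (2.1).

Let $g$ be continuous and injective, and satisfy (2.1). By invariance of domain, $g$ is a homeomorphism onto an open set. Write $f=g^{-1}$. By (1.1), both margins change sign at every tied pair, so (2.1) forces $M_\mu(y-z)$ and $M_\nu(g(y)-g(z))$ to have the same sign. In particular, ties correspond exactly.

In the next two lemmas, we assume that every point of $\mathcal Y$ has a partner in $\mathcal Y$.

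**Lemma 2.1.** *The map $f$ is differentiable everywhere.*

*Proof. Step 1: curves.* Let $y,z\in\mathcal Y$ be partners, and let $c$ be a smooth curve crossing $\mathcal I_\nu(g(y))$ transversally at $c(0)=g(z)$. We claim that $f\circ c$ is differentiable almost everywhere near $0$.

By Lemma 1.2(a), there are partners $y_1,\dots,y_d$ of $z$, arbitrarily close to $y$, whose pivots project to a basis of $z^\perp$. Take smooth curves $\ell_j$ crossing $\mathcal I_\mu(z)$ transversally at $y_j$. For $w$ near $z$, let $t_j(w)$ be the parameter at which $\ell_j$ is tied with $w$. By (1.1) and the implicit function theorem, $(t_1,\dots,t_d)$ is a smooth chart.

If $t_j(f(c(s)))=t_j(f(c(s')))=t$, then $c(s)$ and $c(s')$ are both tied with $g(\ell_j(t))$. That point is close to $g(y)$, so transversality gives $s=s'$. Each coordinate of $f\circ c$ is thus continuous and injective, hence monotone. Lebesgue's theorem proves the claim.

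*Step 2: a formula for $f$.* Let $w_1,\dots,w_d\in\mathcal Y$ be partners of a point $z\in\mathcal Y$, with pivots projecting to a basis of $z^\perp$. For $w_j'$ near $w_j$, there is a unique point $\Psi(w_1',\dots,w_d')$ near $z$ tied with all of them, and $\Psi$ is smooth.

Take smooth curves $c_j$ crossing $\mathcal I_\nu(g(z))$ transversally at $g(w_j)$. For $b$ near $g(z)$, let $s_j(b)$ be the parameter at which $c_j$ is tied with $b$. The $s_j$ are smooth, and
$$f(b)=\Psi\big(f(c_1(s_1(b))),\dots,f(c_d(s_d(b)))\big). \tag{2.2}$$

*Step 3: conclusion.* Fix $y\in\mathcal Y$ and a partner $z\in\mathcal Y$. Choose the $w_j$ in Step 2 so that each $\mathcal I_\mu(w_j)$ is transversal to $\mathcal I_\mu(y)$ at $z$, as Lemma 1.2(a) allows.

Near $g(z)$, no $s_j$ is constant on an open piece of $\mathcal I_\nu(g(y))$. Otherwise an open piece of $\mathcal I_\mu(y)$ would lie in $\mathcal I_\mu(w)$ for some $w$ near $w_j$, contradicting transversality. So there are open pieces of $\mathcal I_\nu(g(y))$, arbitrarily close to $g(z)$, on which every $s_j$ is a submersion. By Step 1 and (2.2), $f$ is differentiable at almost every point of such a piece.

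The partners of $y$ at whose images $f$ is differentiable are therefore dense among its partners in $\mathcal Y$. Choose $d$ of them whose pivots project to a basis of $y^\perp$. Formula (2.2), now applied at $y$, shows that $f$ is differentiable at $g(y)$. ∎

Regard $df_{g(y)}$ as a linear map into $y^\perp\subset\mathbb R^p$, and define the symmetric $p\times p$ matrix
$$A(y)=df_{g(y)}\,df_{g(y)}^{\,*}.$$

**Lemma 2.2.** *The matrix field $A$ satisfies the reflection equation*
$$A(y)y=0,\qquad x(v)^\top A(\sigma_vy)\,x(v)=x(v)^\top A(y)\,x(v), \tag{2.3}$$
*whenever $v\in U$ and $y,\sigma_vy$ lie in its domain.*

*Proof.* The first identity is clear. For the second, assume $z=\sigma_vy\ne y$. Put $x=x(v)$, $a=g(y)$ and $b=g(z)$, and let $x'$ be the pivot of the pair $(a,b)$ under $\nu$.

Since $f$ preserves ties, the linear form $\langle x,df_a\dot a-df_b\dot b\rangle$ vanishes on the kernel of $\langle x',\dot a-\dot b\rangle$. So for a single scalar $\kappa$,
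$$df_a^*x=\kappa P_ax',\qquad df_b^*x=\kappa P_bx'.$$
These vectors have equal norms, by (1.1) applied to $\nu$. ∎

Equation (2.3) is linear in $A$ and no longer involves $\nu$. If $g$ is orthogonal, then $A(y)=P_y$.

To exclude other solutions, let
$$U_y=\{v\in U: v\perp y,\ x(v)\neq\pm y\}.$$
We call $\mu$ *nondegenerate at $y$* if $U_y\neq\varnothing$ and, when $p\ge4$, the following rank condition holds as well.

> **(R)** If $T(v,x)$ is linear in $v\in y^\perp$, is a quadratic form in $x\in\mathbb R^p$, and vanishes at $(v,x(v))$ for all $v\in U_y$, then it vanishes whenever $x\perp v$.

This is a finite condition. Restrict these functions $T$ to the manifold
$$\mathcal F_y=\{(v,x)\in\mathbb S\times\mathbb S:v\perp y,\ x\perp v\},$$
and let $T_1,\dots,T_N$ be a basis of the resulting space. Then (R) says that
$$\det\big[T_j(v_i,x(v_i))\big]_{i,j\le N}\neq0\quad\text{for some }v_1,\dots,v_N\in U_y. \tag{2.4}$$
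At points of $U_y$, the hypersurface $\Sigma$ is transversal to $y^\perp$. These points thus persist under small changes of $y$ and $C^2$-small changes of $M_\mu$. Hence nondegeneracy is an open condition in both.

**Proposition 2.3.** *Let $\mu$ be regular, and nondegenerate at every point of a nonempty open set $\mathcal O$. Let $A$ be a bounded Borel field of symmetric matrices on $\mathcal O$ satisfying (2.3). Then $A$ is smooth on some cap $\mathcal B\subset\mathcal O$ with the following property. If, on a nonempty open subset of $\mathcal B$, the inverse of $A(y)|_{y^\perp}$ is a Riemannian metric of constant curvature $1$, then $A(y)=P_y$ on $\mathcal B$.*

The proof is in Section 3.

**Theorem 2.4.** *Let $p\ge3$, and let $\mu$ be regular and nondegenerate at $y_0$. Then $\mu$ is rigid on every cap centered at $y_0$, including $\mathbb S$, and on every dense open subset of such a cap.*

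*Proof.* Let $\mathcal Y$ be such a set, let $g$ be as above, and take $v_0\in U_{y_0}$. The points of $\mathcal Y$ with a partner in $\mathcal Y$ form an open set. It is dense, since it contains $(\mathcal Y\cap\sigma_{v_0}\mathcal Y)\setminus v_0^\perp$. By continuity of $g$, we may replace $\mathcal Y$ by this set. Lemmas 1.3(b), 2.1 and 2.2 then apply.

*The field $A$ is trivial on a cap.* In a chart, the partial derivatives of $f$ are pointwise limits of continuous functions. So $A$ is Borel and, by Baire's theorem, bounded on a nonempty open set $\mathcal O\subset\mathcal Y$ of nondegenerate points. Let $\mathcal B$ be given by Proposition 2.3.

The map $f$ is locally Lipschitz on $g(\mathcal B)$ and has an image of positive measure. Hence $df$ is invertible somewhere on $g(\mathcal B)$, and $A(y)|_{y^\perp}$ is positive definite on an open subset of $\mathcal B$. There, $df$ is a linear isometry from the round metric to $A^{-1}$. So $g$ is also differentiable and locally Lipschitz there, and both maps preserve the lengths of curves for these metrics. A distance-preserving bijection between Riemannian manifolds is a smooth isometry [22]. Therefore $A^{-1}$ has curvature $1$, and $A(y)=P_y$ on $\mathcal B$.

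*The field $A$ is trivial everywhere.* The difference $D(y)=A(y)-P_y$ satisfies (2.3). Suppose it vanishes near a partner of $y$. For $y'$ near $y$, the quadratic form of the singular matrix $D(y')$ then vanishes on the pivots of a patch. So $D(y')=0$ by Lemma 1.2(b). By Lemma 1.3(b), $D=0$ on $\mathcal Y$. As above, $g$ is then a local isometry of the round sphere, so it agrees near each point with an orthogonal transformation.

*The local transformations coincide.* It suffices to compare them at partners $z$ and $y=\sigma_vz$. After transforming $\nu$, assume that $g=\mathrm{Id}$ near $z$ and $g=O$ near $y$. Suppose $O\neq\mathrm{Id}$. By Lemma 1.2(a), we may let $v$ range over a small patch $W$ on which $x=x(v)$ satisfies $Ox\ne x$.

Let $v'$ be the direction of $Oy-z$, which is a tie direction for $\nu$. For $w$ near $z$, the points $w$ and $\sigma_{v'}w$ are tied under $\nu$, so
$$M_\mu(w-O^{-1}\sigma_{v'}w)=0 .$$
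By homogeneity, this holds on a neighborhood of $z$ in $\mathbb R^p$. Differentiating at $z$ gives $Ox=\sigma_{v'}x$. Thus $(O\sigma_v-\mathrm{Id})z$ is parallel to $Ox-x$.

We may vary $z$ with $v$ fixed, so $O\sigma_v-\mathrm{Id}$ has rank one and $O\sigma_v$ is a reflection. Then $O$ is a product of two distinct reflections, one being $\sigma_v$. The range of $O-\mathrm{Id}$ is therefore a plane containing $v$. This holds for all $v\in W$, contradicting Lemma 1.2(a). ∎

**Theorem 2.5.** *A regular population on $\mathbb S^2$ is rigid on $\mathbb S^2$ if and only if it has a Condorcet cycle.*

*Proof.* Without a cycle, $\Sigma=\mathbb S\cap e^\perp$ by Lemma 1.1. Every homeomorphism preserving $\langle e,\cdot\rangle$ then satisfies (2.1) with $\nu=\mu$. For example, one may rotate each parallel by an angle depending on its latitude.

With a cycle, $\Sigma$ is not a great circle. It cannot consist of several great circles, since these would intersect. So it has a curved point $v$. Then $\mu$ is nondegenerate at any $y_0\perp v$ other than $\pm x(v)$, and Theorem 2.4 applies. ∎

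For example, take a density proportional to $1+ax_3+b\operatorname{Re}(x_1+ix_2)^3$, with $a\ne0$ and $|a|+|b|<1$. The margin is obtained by multiplying the two harmonics by nonzero constants. The population is regular, and it is rigid exactly when $b\neq0$.

**Theorem 2.6.** *Let $p\ge3$ and fix a cap with center $y_0$. Among populations with positive density, those that are regular and nondegenerate at $y_0$ form an open and dense set in the $C^\infty$ topology. All of them are rigid on that cap.*

*Proof.* Openness was noted after (2.4), and rigidity is Theorem 2.4. For density, it suffices to perturb $M=M_\mu|_{\mathbb S}$ among odd functions.

By Sard's theorem, adding a suitable small linear function makes $0$ a regular value of both $M$ and its restriction to $y_0^\perp$. Since $M$ is odd, $\Sigma\cap y_0^\perp$ is then a nonempty manifold of dimension $p-3$. If $p=3$, a small change of the Hessian at one antipodal pair of its points makes them curved.

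If $p\ge4$, choose $N$ points $v_i$ of this manifold, distinct up to sign. The determinant $\det[T_j(v_i,x_i)]$ is a nonzero analytic function on the connected manifold $\mathcal F_{y_0}^N$. So it is nonzero at pairs $(v_i',x_i')$ arbitrarily close to $(v_i,x(v_i))$. Make small odd changes of $M$ in fixed disjoint neighborhoods of the $\pm v_i$, so that each $v_i'$ becomes a curved zero with pivot $x_i'$. Then (2.4) holds. ∎

### 2.3 Discrete asymptotic setting

A sequence of finite configurations is *spread out* if every weak limit point of its empirical measures is absolutely continuous with support $\mathbb S$. Independent samples from a positive density have this property almost surely.

**Theorem 2.7.** *Let $\mu$ be regular and nondegenerate at some point; when $p=3$, it suffices that $\mu$ be regular with a Condorcet cycle. Let the populations $\nu_n$ belong to a set of regular populations that is compact in total variation. Suppose that the configurations $(y_1,\dots,y_n)$ and $(\hat y_{n1},\dots,\hat y_{nn})$ are spread out, and that*
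$$\#\big\{(i,j): M_\mu(y_i-y_j)\,M_{\nu_n}(\hat y_{ni}-\hat y_{nj})<0\big\}=o(n^2). \tag{2.5}$$
*Then, with the minimum taken over orthogonal transformations,*
$$\min_O\frac1n\sum_{i=1}^n\|\hat y_{ni}-Oy_i\|\to0 .$$

*Proof.* By compactness, we may assume that $\nu_n$ converges to a regular $\nu$, and that the empirical measure of the pairs $(y_i,\hat y_{ni})$ converges weakly to some $\gamma$. The margins then converge uniformly. The support $\mathcal R$ of $\gamma$ is compact and projects onto $\mathbb S$ in both coordinates. Moreover,
$$M_\mu(y-z)\,M_\nu(a-b)\ge0\qquad\text{for all }(y,a),(z,b)\in\mathcal R, \tag{2.6}$$
since a strict violation would persist on neighborhoods of positive mass and contradict (2.5).

Call distinct points $y,z$ *twins* for $\mu$ if $M_\mu(y-w)M_\mu(z-w)\ge0$ for all $w\in\mathbb S$. If $(y,a),(z,a)\in\mathcal R$ with $y\ne z$, then $y$ and $z$ are twins. Otherwise the product is negative on an open set of $w$. By (2.6), every $(w,b)\in\mathcal R$ above that set has $M_\nu(a-b)=0$, contradicting the absolute continuity of the second marginal. The same holds with the two coordinates exchanged.

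By Lemma 1.1, $\mu$ has a Condorcet cycle. So does $\nu$, by (2.6), because cyclic triples have positive mass under $\gamma^{\otimes3}$ and ties have none. By Lemma 2.8 below, the sets $\mathcal T_\mu$ and $\mathcal T_\nu$ of points having a twin are closed and null.

Let $\mathcal Y$ be the open set of $y\notin\mathcal T_\mu$ whose fiber in $\mathcal R$ avoids $\mathcal T_\nu$. A fiber that meets $\mathcal T_\nu$ is contained in it. So $\gamma(\mathcal Y\times\mathbb S)=1$, and $\mathcal Y$ is dense. Above $\mathcal Y$, the set $\mathcal R$ is the graph of an injective map $g$, which is continuous because $\mathcal R$ is compact.

By (2.6) and Theorem 2.4, $g$ agrees with an orthogonal transformation $O$. Thus $\int\|a-Oy\|\,d\gamma=0$, and weak convergence concludes the proof. ∎

**Lemma 2.8.** *If $\mu$ is regular and has a Condorcet cycle, then $\mathcal T_\mu$ is closed and has measure zero.*

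*Proof.* Let $y,z$ be twins. Since margins change sign at ties, $\mathcal I_\mu(y)$ and $\mathcal I_\mu(z)$ coincide off $\{y,z\}$. We first show that $z=-y$. Suppose not, and let $e=(y-z)/\|y-z\|$.

Some $v\in\Sigma$ has $x(v)\not\perp e$. Otherwise $e$ is everywhere tangent to the cone over $\Sigma$, so $\Sigma$ is a union of half great circles from $e$ to $-e$. Being smooth at $e$, it is then a great sphere, contrary to Lemma 1.1.

Near such a $v$, the plane $E=\operatorname{span}\{e,v\}$ ranges over an open set of planes containing $e$. The circle $(y+E)\cap\mathbb S$ passes through $y$ and $z$. For $w$ on it, the inscribed angle theorem says that the lines $yw$ and $zw$ differ in direction by a fixed angle $\theta$ modulo $\pi$. If $e'\in E$ is a unit vector orthogonal to $e$, then
$$|\cot\theta|=|\langle y+z,e'\rangle|/\|y-z\| .$$
Since $y+z\ne0$, we may choose $v$ so that $\theta/\pi$ is irrational.

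Rotation by $\pm\theta$ carries tie directions in $E$ to tie directions, except possibly for steps to or from the line $\mathbb Re$. The forward or the backward orbit of $v$ avoids that line, and is dense. So $\Sigma\supset E\cap\mathbb S$, contradicting $x(v)\not\perp e$.

Twins are thus antipodal, and it follows from their definition that $\mathcal T_\mu$ is closed.

Finally, fix $v\in\Sigma$ such that $\Sigma\cap v^\perp$ is null in $\mathbb S\cap v^\perp$. All but countably many $v$ qualify, because $\Sigma$ has finite area. Let $y\in\mathcal T_\mu$ lie outside $v^\perp\cup\{\pm v\}$. Then $\sigma_vy$ is tied with $y$, hence with $-y$. This says that $M_\mu(P_vy)=0$, which confines $y$ to a null set. ∎

## 3 The reflection equation

This section proves Proposition 2.3.

### 3.1 Solutions are polynomial

**Lemma 3.1.** *In the setting of Proposition 2.3, $A$ agrees on some cap $\mathcal B\subset\mathcal O$ with a polynomial field. That field satisfies (2.3) for all $y\in\mathbb S$ and all $v$ in some patch.*

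*Proof.* For a patch $W$, let $E_W$ be the space of symmetric matrices whose quadratic forms vanish on $x(W)$. Its dimension is at most one by Lemma 1.2(b). So every patch contains a patch $W$ with $E_{W'}=E_W$ for all patches $W'\subset W$.

Choose such a $W$ close to a point of $U_y$, for some $y\in\mathcal O$. Then choose $v_0\in W$ and a cap $\mathcal B\subset\mathcal O$ of radius $r<1$, with center $y_0\perp v_0$.

Let $V$ be the space of symmetric matrices modulo $E_W$. For $q\in V$ and $v\in W$, write $q[v]=x(v)^\top q\,x(v)$. A *solution* will mean a locally bounded Borel map $F:\mathcal B\to V$ such that
$$F(\sigma_vy)[v]=F(y)[v]\qquad\text{whenever }v\in W\text{ and }y,\sigma_vy\in\mathcal B .$$
The class of $A$ is a solution.

*Step 1: averaging identities.* Let $\chi\ge0$ be a nonzero continuous function with compact support in $W$. By the choice of $W$, the integral $\int q[v]\,q'[v]\,\chi(v)\,dv$ defines an inner product on $V$. With an orthonormal basis $(q_i)$, set
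$$L(v)q=\chi(v)\,q[v]\sum_iq_i[v]\,q_i .$$
Then $\int L(v)\,dv=\mathrm{Id}_V$, and $L(v)q$ depends on $q$ only through $q[v]$. So a solution satisfies $F(y)=\int L(v)F(\sigma_vy)\,dv$, provided the reflected points lie in $\mathcal B$. Iterating with kernels $L_1,\dots,L_m$ of this kind gives
$$F(y)=\int L_1(v_1)\cdots L_m(v_m)\,F(\sigma_{v_m}\cdots\sigma_{v_1}y)\,dv_1\cdots dv_m, \tag{3.1}$$
provided all the chains involved stay in $\mathcal B$. The kernel can be supported arbitrarily close to any prescribed point of $W^m$.

*Step 2: the space of solutions is finite-dimensional.* Fix a closed cap $\mathcal K\subset\mathcal B$ about $y_0$. By Lemma 1.3(b), each point of $\mathcal B$ is joined to $y_0$ by a chain. By (3.1), it then has a neighborhood on which $\|F\|\le C\sup_{\mathcal K}\|F\|$, with $C$ independent of the solution $F$. So $\sup_{\mathcal K}\|F\|$ is a norm, and its unit ball is locally uniformly bounded.

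Given $y_1\in\mathcal B$, take $m=2$ and a kernel supported near a submersion point from Lemma 1.3(a), with $v_1,v_2$ close to $v_0$. Using $z=\sigma_{v_2}\sigma_{v_1}y$ as part of the integration variables, we get
$$F(y)=\int G(y,z)F(z)\,dz\qquad\text{for $y$ near }y_1 .$$
Here $G$ is continuous, does not depend on $F$, and vanishes for $z$ outside a compact subset of $\mathcal B$. Hence solutions are continuous, and the unit ball is equicontinuous. It is compact by the Arzelà–Ascoli theorem, so the dimension is finite.

*Step 3: solutions are analytic.* Convolution with a smooth radial kernel commutes with reflections. So on each smaller concentric cap, a solution is a uniform limit of smooth solutions. By Step 2 for that cap, the smooth solutions form a finite-dimensional, hence closed, space. All solutions are therefore smooth.

The spherical Laplacian $\Delta$, acting componentwise, also commutes with reflections, so it acts on the space of solutions. If $h$ is its characteristic polynomial there, then
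$$h(\Delta)F=0. \tag{3.2}$$
By elliptic regularity, $F$ is real-analytic.

*Step 4: solutions extend to $\mathbb S$.* Let $\delta=r/3$. Choose a neighborhood $W_0\subset W$ of $v_0$ so small that every product of at most four reflections from $W_0$ is uniformly within geodesic distance $\delta$ of $\mathrm{Id}$ or $\sigma_{v_0}$, according to parity. Call (3.1) a *basic identity* when $m=4$ and the kernel is supported in $W_0^4$. All basic identities hold near $y_0$.

We claim that an analytic map on a cap of radius in $(\delta,\pi/2)$, satisfying the basic identities near the center, extends analytically to the concentric hemisphere.

Suppose it has been extended to the concentric cap $\mathcal B_R$ of radius $R\le\pi/2$. For a given basic identity, consider the points $y\in\mathcal B_R$ whose images under all the products $\sigma_{v_4}\cdots\sigma_{v_1}$ in its support lie in $\mathcal B_R$. They form an open convex set containing the center. By analyticity, the identity holds on that set.

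Now let $R<\pi/2$ and $z\in\partial\mathcal B_R$. By Lemma 1.3(a), the images of $z$ under products of four reflections from $W_0$ fill a neighborhood of $z$. One of them lies in $\mathcal B_R$. The right-hand side of a basic identity supported near this product extends the map analytically to a small cap about $z$. These extensions are compatible, because the overlap of two such caps is connected and, if nonempty, meets $\mathcal B_R$. So $R$ can be increased, which proves the claim.

On the hemisphere, the basic identities hold within distance $\pi/2-\delta$ of the center. The claim can thus be applied again at any new center within distance $1/2$. Hence $F$ continues analytically along every path. As $\mathbb S$ is simply connected, $F$ extends to $\mathbb S$. Equation (3.2) and the identities $F(\sigma_vy)[v]=F(y)[v]$, $v\in W_0$, persist by analyticity.

*Step 5: conclusion.* By (3.2), $F$ is a finite sum of spherical harmonics. If $E_W=0$, we are done. Otherwise $E_W=\mathbb RD$ with $D$ invertible, and $A=\tilde A+\psi D$ on $\mathcal B$, for a polynomial field $\tilde A$ and a scalar function $\psi$. From $A(y)y=0$ we get $\psi(y)=-y^\top D^{-1}\tilde A(y)y$, which is polynomial. In both cases, $A(y)y=0$ extends to $\mathbb S$ by analyticity. ∎

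From now on, $A$ denotes this polynomial field. It suffices to show, under the curvature hypothesis, that $A(y)=cP_y$ for a constant $c$. The metric $A^{-1}$ then has curvature $c$, so $c=1$.

### 3.2 The case $p\ge4$

Fix $y\in\mathcal B$. For $v\in U_y$, the reflection $\sigma_v$ fixes $y$ and reverses the tangent vector $v$. Differentiating (2.3) along $v$ shows that
$$T(v,x)=x^\top\partial_vA(y)\,x$$
vanishes at $(v,x(v))$. By (R), for every unit $v\perp y$, the bilinear form $\partial_vA(y)$ vanishes on $v^\perp\times v^\perp$.

Differentiating $A(y)y=0$ gives $(\partial_vA)y=-Av$. Hence $\xi^\top Av=0$ for all $\xi\perp v$. Every $v\perp y$ is thus an eigenvector of $A(y)$, and $A(y)=c(y)P_y$.

Finally, for a unit vector $\xi$ orthogonal to $v$ and $y$, we have $0=\xi^\top(\partial_vA)\xi=\partial_vc$. So $c$ is constant. ∎

### 3.3 The case $p=3$

We use the following result.

**Theorem 3.2** (Glutsyuk [14, Theorem 1.16]). *Let a nonlinear $C^4$ germ of curve in $\mathbb{RP}^2$ carry, on each projective tangent line, a nontrivial projective involution fixing the point of tangency. Suppose there is a nonconstant rational function on $\mathbb{RP}^2$ whose restriction to each tangent line is invariant under its involution. Then the curve lies in a conic.*

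On the manifold of orthonormal pairs $(y,\xi)$, which is $SO(3)$, define
$$Q(y,\xi)=\xi^\top A(y)\xi,\qquad \phi_t(y,\xi)=(y\cos t+\xi\sin t,\ -y\sin t+\xi\cos t).$$
The geodesic flow $\phi_t$ preserves the pole $\omega=y\times\xi$. A polynomial invariant under the flow is a polynomial in $\omega$. Indeed, it is a function on $\mathbb S^2$ whose rotations span a finite-dimensional space.

If $(y,\eta)=\phi_t(x,\xi)$, then $x=y\cos t-\eta\sin t$, so $x^\top A(y)x=Q(y,\eta)\sin^2t$. Thus (2.3) becomes
$$Q(\phi_t(x,\sigma_v\xi))=Q(\phi_t(x,\xi)),\qquad x=x(v),$$
for all $t$, all unit $\xi\perp x$, and all $v$ in a patch. The Fourier coefficients
$$u_k=\frac1{2\pi}\int_0^{2\pi}(Q\circ\phi_t)\,e^{-ikt}\,dt$$
are therefore polynomials satisfying
$$u_k\circ\phi_t=e^{ikt}u_k,\qquad u_k(x(v),\sigma_v\xi)=u_k(x(v),\xi). \tag{3.3}$$
The curve of pivots has normal $v$ at $x(v)$. So (3.3) says that $u_k$ is an eigenfunction of the billiard flow reflecting off that curve.

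**Lemma 3.3.** *We have $u_k=0$ for every $k\ne0$.*

*Proof.* Suppose $u=u_k\not\equiv0$. Then $|u|^2=H(\omega)$ for a nonzero real polynomial $H$. Since $u(y,-\xi)=\overline{u(y,\xi)}$, we may take $H$ homogeneous of even degree $2m$.

The function $u$ has a zero. Otherwise it would have winding number $k\neq0$ along an orbit of the flow, whereas $SO(3)$ has a finite fundamental group. So $H(\omega)/\|\omega\|^{2m}$ is a nonconstant rational function on $\mathbb{RP}^2$.

The projective tangent line to $\Sigma$ at $v$ is $x^\perp$, where $x=x(v)$. On it, $\sigma_v$ induces a nontrivial involution fixing $[v]$. Since $x\times\sigma_v\xi=-\sigma_v(x\times\xi)$, our rational function is invariant under this involution, by (3.3). Theorem 3.2 shows that an arc of the patch lies in a conic $\{q=0\}$. This conic is nondegenerate, because the arc is curved.

The corresponding pivots lie on the dual conic. They thus form an arc of a closed, strictly convex, analytic curve $\Gamma$ contained in a hemisphere. By analyticity, the reflection identity in (3.3) holds along all of $\Gamma$.

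Let $\ell$ be the length of $\Gamma$. Following Birkhoff [5], take an inscribed convex $n$-gon of maximal perimeter $\ell_n$. It is a periodic billiard orbit, with $\ell_n<\ell$ and $\ell_n\to\ell$. By strict convexity, the arcs between consecutive vertices shrink uniformly to zero. By (3.3), going once around the orbit multiplies $u$ by $e^{ik\ell_n}$. For large $n$ this factor differs from $1$, so $H$ vanishes at the poles of all the sides.

These poles lie off the conic $\{q=0\}$, since the sides are not tangent to $\Gamma$. They accumulate at every point of that conic in $\mathbb{RP}^2$. Write $H=q^jH_1$ with $q\nmid H_1$. Then $H_1$ vanishes at the poles, hence on the conic. So $q\mid H_1$, a contradiction. ∎

By Lemma 3.3, $Q=u_0$ is a function of $\omega$ alone. On each great circle $\omega\perp y$ it is a quadratic form, because $\xi=\omega\times y$. Its homogeneous extension of degree two therefore obeys the parallelogram law. So for some symmetric matrix $B$,
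$$Q(y,\xi)=\omega^\top B\,\omega .$$
Let $B_y$ be the restriction of this form to $y^\perp$. Then $A(y)|_{y^\perp}$ is the adjugate of $B_y$, and the metric $A^{-1}$ equals $B_y/\det B_y$. The next lemma shows that $B$ is scalar. This gives $A(y)=cP_y$ and completes the proof of Proposition 2.3.

**Lemma 3.4.** *If $B_y/\det B_y$ is a Riemannian metric of constant curvature on a nonempty open subset of $\mathbb S^2$, then $B$ is a multiple of the identity.*

*Proof.* Write $\det(\lambda\,\mathrm{Id}-B)=J(\lambda)=\lambda^3-e_1\lambda^2+e_2\lambda-e_3$, and let $\lambda_1,\lambda_2>0$ be the eigenvalues of $B_y$.

If $B$ has distinct eigenvalues, then $(\lambda_1,\lambda_2)$ are the classical sphero-conal coordinates, valid off three great circles. Their coordinate directions are the corresponding eigenvectors of $B_y$, and the round metric is
$$\frac{\lambda_2-\lambda_1}{4}\left(\frac{d\lambda_1^2}{J(\lambda_1)}-\frac{d\lambda_2^2}{J(\lambda_2)}\right).$$
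With $s=1/\lambda_1$ and $t=1/\lambda_2$, it follows that
$$\frac{B_y}{\det B_y}=\frac{s-t}{4}\left(\frac{ds^2}{R(s)}-\frac{dt^2}{R(t)}\right),\qquad R(s)=s^2-e_1s^3+e_2s^4-e_3s^5 .$$
The expression in parentheses is a flat metric. The formula for curvature under a conformal change gives
$$K=\frac{2(R(s)-R(t))}{(s-t)^3}-\frac{R'(s)+R'(t)}{(s-t)^2}=e_1-2e_2(s+t)+e_3(3s^2+4st+3t^2).$$
By continuity in $(B,y)$, the last expression is the curvature whenever $B_y$ is positive definite.

Suppose $B$ is not scalar. In any open set, one of $s,t$ can then be varied with the other fixed. This is clear for distinct eigenvalues. When $B$ has a double eigenvalue, one $\lambda_i$ equals it and the other is nonconstant. Constancy of $K$ therefore forces $e_3=0$, and then $e_2=0$. So $B$ has rank at most one, contradicting the positivity of $B_y$. ∎

## References

[1] A. D. Alexandrov (1967). A contribution to chronogeometry. *Canadian Journal of Mathematics* 19.

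[2] E. Arias-Castro (2017). Some theory for ordinal embedding. *Bernoulli* 23.

[3] E. Arias-Castro, C. Berenfeld and D. Kane. Theoretical foundations of ordinal multidimensional scaling, including internal and external unfolding. arXiv:2310.00211.

[4] M. Bialy and A. E. Mironov (2017). Algebraic Birkhoff conjecture for billiards on sphere and hyperbolic plane. *Journal of Geometry and Physics* 115.

[5] G. D. Birkhoff (1927). *Dynamical Systems*. American Mathematical Society.

[6] S. V. Bolotin (1992). Integrable billiards on surfaces of constant curvature. *Mathematical Notes* 51.

[7] Y. Chen, Z. Ying and H. Zhang. Unfolding-model-based visualization: theory, method and applications. arXiv:2009.01551.

[8] E. Coda and E. Arias-Castro (2026). Theoretical foundations of ordinal spherical multidimensional scaling. arXiv:2609.07852.

[9] C. H. Coombs (1950). Psychological scaling without a unit of measurement. *Psychological Review* 57.

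[10] O. A. Davis, M. H. DeGroot and M. J. Hinich (1972). Social preference orderings and majority rule. *Econometrica* 40.

[11] G. De Soete and J. D. Carroll (1983). A maximum likelihood method for fitting the wandering vector model. *Psychometrika* 48.

[12] E. Gautier and Y. Kitamura (2013). Nonparametric estimation in random coefficients binary choice models. *Econometrica* 81.

[13] A. Glutsyuk (2021). On polynomially integrable Birkhoff billiards on surfaces of constant curvature. *Journal of the European Mathematical Society* 23.

[14] A. Glutsyuk. On rationally integrable planar dual and projective billiards. arXiv:2112.07056.

[15] S. Ivanov. Distance difference representations of Riemannian manifolds. arXiv:1806.05257.

[16] A. Járai (2005). *Regularity Properties of Functional Equations in Several Variables*. Springer.

[17] M. Kleindessner and U. von Luxburg (2014). Uniqueness of ordinal embedding. *Conference on Learning Theory*.

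[18] M. Lassas and T. Saksala. Determination of a Riemannian manifold from the distance difference functions. arXiv:1510.06157.

[19] D. C. McGarvey (1953). A theorem on the construction of voting paradoxes. *Econometrica* 21.

[20] R. D. McKelvey (1976). Intransitivities in multidimensional voting models and some implications for agenda control. *Journal of Economic Theory* 12.

[21] N. R. Miller, B. Grofman and S. L. Feld (1989). The geometry of majority rule. *Journal of Theoretical Politics* 1.

[22] S. B. Myers and N. E. Steenrod (1939). The group of isometries of a Riemannian manifold. *Annals of Mathematics* 40.

[23] B. Rubin (1999). Inversion and characterization of the hemispherical transform. *Journal d'Analyse Mathématique* 77.

[24] R. N. Shepard (1966). Metric structures in ordinal data. *Journal of Mathematical Psychology* 3.

[25] E. C. Zeeman (1964). Causality implies the Lorentz group. *Journal of Mathematical Physics* 5.
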